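\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\dx}{\,\mathrm{d}\mathbf{x}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\nn}{\hat{\mathbf{n}}}

\begin{document}
\title{A Short Proof of Exponential Convergence in Robust Macroscopic Density Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large groups of robots or vehicles can be steered through their density,
provided that the feedback tolerates uncertain drifts. Maffettone, Salzano,
and di Bernardo proposed a proportional-plus-switching law for this purpose.
They showed that, for a large enough switching gain, the tracking error of
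their constant-drift advection--diffusion models decays exponentially in
$\mathcal L^2$. We give a simpler proof, made of one integration by parts and
one pointwise inequality, which is the same in every dimension. It applies,
under their gain condition, to strong mass-conserving solutions with periodic
or reflective boundaries, and more generally whenever the boundary identity
used in the original proof holds. An example shows that this identity cannot
be replaced by zero net flux, the form in which the boundary condition was
originally displayed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{M}{any} tasks assigned to a robotic swarm concern the spatial
distribution of the group rather than the position of any one member
\cite{dorigo}. Continuification methods take advantage of this. They replace
the agents by a density, design a feedback for the partial differential
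equation (PDE) that it obeys, and sample the resulting velocity field at the
agents' positions \cite{nikitin,ring,review}.

Since the agents' own dynamics are rarely known exactly, such a feedback has
to be robust. In \cite{source}, unknown bounded drifts are replaced by their
constant extreme values, and a single switching law is designed for the
resulting \emph{bounding systems}. The main result is that their density error
decays exponentially in $\mathcal L^2$ when the switching gain exceeds an
explicit threshold. It is proved on an interval \cite[Theorem~1]{source} and
again in two and three dimensions \cite[Theorem~3]{source}.

Most of each proof is spent on boundary terms. Diffusion and advection are
integrated separately, although a reflective wall constrains only their
combined flux. The boundary terms must then be regrouped, and the remainder
moved back into the domain. In this paper, we avoid these steps by never
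splitting the flux. Its boundary term vanishes at once, and all the
uncertainty is collected in one function that the switching gain dominates
pointwise.

\subsection{Related Work and Main Contributions}
The controller, the gain condition, and the use of the squared $\mathcal L^2$
norm as a Lyapunov functional are taken from \cite{source}, which contains the
only proofs of the theorem that we know of. Dominating a bounded perturbation
by a discontinuous term is the basic device of sliding-mode control
\cite{utkin}, carried over to PDEs in \cite{orlov,cristofaro}, among others.

Integrating the whole flux by parts is also classical: it gives the energy
identity for parabolic equations with a conormal boundary condition
\cite[Ch.~VI]{lieberman}. In density control, Zheng, Han, and Lin \cite{zheng}
use this identity for a different, gradient-based feedback, and obtain decay
from the Poincar\'e inequality. We claim neither tool as new. Our observation
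is that, used together, they remove the intermediate estimates of
\cite{source}.

The contributions are the following:
\begin{itemize}
\item a single short proof of \cite[Theorems~1 and~3]{source}, with the same
gain threshold, for strong mass-conserving solutions that satisfy the boundary
identity used there, which includes the periodic and reflective cases
(Theorem~\ref{th:main});
\item a nonzero stationary error showing that zero net flux alone does not
imply convergence, so that the boundary hypothesis of \cite{source} has to be
read in the stronger sense used in its proofs (Proposition~\ref{pr:net}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the
assumptions. Section~\ref{sec:control} contains the theorem, its proof, and
some direct extensions. The example is constructed in
Section~\ref{sec:boundary}, and Section~\ref{sec:conclusions} discusses the
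scope of the results.

\section{Mathematical Modeling}
\label{sec:model}
Let $\Omega=[-a,a]^n$, with $a>0$ and $n\ge1$. The agents considered in
\cite{source} move in $\Omega$ under a control velocity, a noise with diffusion
coefficient $D\ge0$, and an unknown drift whose $i$-th component is at most
$K_i$ in modulus. The density $\rho$ of a bounding system obeys
\begin{equation}\label{eq:plant}
  \rho_t+\nabla\cdot[\rho(\mathbf U+\kk)]=D\nabla^2\rho ,
\end{equation}
where $\mathbf U$ is the control velocity field and $\kk$ is a constant vector
with components $\pm K_i$. We allow any constant $\kk$ whose $i$-th component
lies in $[-K_i,K_i]$, so that all sign patterns are treated together. The
control enters only through $q:=\nabla\cdot(\rho\mathbf U)$, which is the
quantity to be designed.

\section{Problem Statement}
\label{sec:problem}
Given a time-invariant desired density $\rd$, the goal is to drive
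$e:=\rd-\rho$ to zero in $\mathcal L^2(\Omega)$. Substituting $\rho=\rd-e$ into
\eqref{eq:plant} gives
\begin{equation}\label{eq:error}
  e_t=q+f+\nabla\cdot\JJ ,
\end{equation}
where
\begin{equation}\label{eq:fJ}
  f:=\kk\cdot\nabla\rd-D\nabla^2\rd,\qquad \JJ:=D\nabla e-\kk e .
\end{equation}
This is the error equation of \cite{source}, with its two transport terms
written as one divergence.

We work with \emph{strong solutions}, as the computations in \cite{source} do.
That is, $t\mapsto e(\cdot,t)$ is locally absolutely continuous from
$[0,\infty)$ to $\mathcal L^2(\Omega)$ and, for almost every $t$,
$e(\cdot,t)\in H^2(\Omega)$ and \eqref{eq:error} holds almost everywhere in
$\Omega$. We write $\|\cdot\|_p$ for the norm of $\mathcal L^p(\Omega)$ and
$\nn$ for the outward unit normal.

\begin{assumption}\label{as:target}
The derivatives $\rd_{x_i}$ and $\rd_{x_ix_i}$ belong to
$\mathcal L^\infty(\Omega)$ for $i=1,\dots,n$.
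\end{assumption}

\begin{assumption}\label{as:mass}
The densities $\rho(\cdot,t)$ and $\rd$ have the same mass, that is,
$\int_\Omega e\dx=0$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:boundary}
For almost every $t$,
\begin{equation}\label{eq:bc}
  \int_{\partial\Omega}e\,\JJ\cdot\nn\,\mathrm dS=0 .
\end{equation}
\end{assumption}

\begin{remark}[Periodic and reflective boundaries]
Both kinds of boundary considered in \cite{source}, with the compatible desired
density required there, satisfy \eqref{eq:bc}. In the reflective case,
$\JJ\cdot\nn=0$ on $\partial\Omega$. In the periodic case, $e$ and $\JJ$ agree
on opposite faces while $\nn$ changes sign, so the faces cancel in pairs.
Moreover, \eqref{eq:bc} is exactly the identity invoked in both proofs of
\cite{source} when the boundary conditions are applied (step~(f) in the proof
of Theorem~3). The weaker condition displayed there is examined in
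Section~\ref{sec:boundary}.
\end{remark}

\section{Control Design}
\label{sec:control}

\subsection{Macroscopic convergence}
The gain threshold of \cite{source} is the sum of
\begin{align}
  A&:=\sum_{i=1}^n\big(K_i\|\rd_{x_i}\|_\infty+D\|\rd_{x_ix_i}\|_\infty\big),\\
  H(t)&:=\sum_{i=1}^nK_i\|e_{x_i}(\cdot,t)\|_\infty .
\end{align}
Where $e=0$, we let $\sign(e)$ take any measurable values in $[-1,1]$, so that
sliding motions are included. Only the relation $e\sign(e)=|e|$ will be used.

\begin{theorem}[Global exponential macroscopic convergence]\label{th:main}
Let $e$ be a strong solution of \eqref{eq:error} with
\begin{equation}\label{eq:q}
  q=-k_p\,e-k_s(t)\sign(e)+\alpha(t),
\end{equation}
where $k_p>0$, $\alpha$ is any real function of time, and
\begin{equation}\label{eq:gain}
  k_s(t)\ge A+H(t)\quad\text{for almost every }t .
\end{equation}
Under Assumptions~\ref{as:target}--\ref{as:boundary}, for all $t\ge0$,
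\begin{equation}\label{eq:decay}
  \|e(\cdot,t)\|_2^2\le\|e(\cdot,0)\|_2^2\exp(-2k_pt).
\end{equation}
\end{theorem}

\begin{proof}
Multiply \eqref{eq:error} by $e$ and integrate $e\,\nabla\cdot\JJ$ by parts.
By \eqref{eq:bc} there is no boundary term, so for almost every $t$
\begin{equation}\label{eq:energy}
\begin{split}
  \frac12\frac{\mathrm d}{\mathrm dt}\|e\|_2^2
  &=\int_\Omega\big[e(q+f)-\nabla e\cdot\JJ\big]\dx\\
  &=\int_\Omega e(q+w)\dx-D\|\nabla e\|_2^2 ,
\end{split}
\end{equation}
where $w:=f+\kk\cdot\nabla e$. The triangle inequality gives
$|w|\le A+H\le k_s$. Hence, almost everywhere in $\Omega$,
\begin{equation}\label{eq:pointwise}
\begin{split}
  e(q+w)&=-k_pe^2+\alpha e+\big(ew-k_s|e|\big)\\
        &\le-k_pe^2+\alpha e .
\end{split}
\end{equation}
The term $\alpha e$ has zero integral by Assumption~\ref{as:mass}. Thus
$\frac{\mathrm d}{\mathrm dt}\|e\|_2^2\le-2k_p\|e\|_2^2$, which integrates to
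\eqref{eq:decay}.
\end{proof}

\begin{remark}[Relation to the original statements]
The case $n=1$, $\kk=\pm K$ gives \cite[Theorem~1]{source}, and the cases
$n=2,3$ give \cite[Theorem~3]{source}. Those results are stated with bounded
$\alpha$, strict inequality in \eqref{eq:gain}, and rate $k_p$ in place of
$2k_p$. These small improvements can also be extracted from the original
computation.
\end{remark}

\begin{remark}[Steps that are removed]
Each proof in \cite{source} passes between $\Omega$ and $\partial\Omega$ three
times. The diffusion term is integrated by parts, and the advection term is
turned into a boundary integral. After a term is added and subtracted so that
\eqref{eq:bc} can be applied, the remainder
$\frac12\int_{\partial\Omega}e^2\,\kk\cdot\nn\,\mathrm dS$ is turned back into a
volume integral. Three terms are then estimated separately by H\"older's
inequality. In \eqref{eq:energy} there is one passage to the boundary and the
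remainder never arises. The three estimates are replaced by
\eqref{eq:pointwise}, and no second proof is needed for $n>1$.
\end{remark}

\subsection{Closed-loop analysis and extensions}
The following variants are read off from \eqref{eq:energy} and
\eqref{eq:pointwise}. None of them is needed for Theorem~\ref{th:main}.

\subsubsection{Constant gain on periodic domains}
If $e$ is periodic, then
$\int_\Omega e\,\kk\cdot\nabla e\dx=\frac12\int_\Omega\nabla\cdot(\kk e^2)\dx=0$.
We may therefore replace $w$ by $f$ in \eqref{eq:energy}, and any constant gain
$k_s\ge A$ gives \eqref{eq:decay}. This recovers the remarks on periodic
domains in \cite{source}.

\subsubsection{Variable drifts and moving targets}
Unlike the conversion of the advection term in \cite{source}, the identity
\eqref{eq:energy} does not use that $\kk$ is constant. Let $\kk(\mathbf x,t)$ be
Lipschitz in $\mathbf x$, with the same componentwise bounds $K_i$, and let
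$\rd$ depend on time. Then \eqref{eq:error} holds with the same expression for
$\JJ$ and with
\[
  f=\rd_t+\nabla\cdot(\kk\rd)-D\nabla^2\rd .
\]
Suppose that this $f$ is bounded in space and that
$k_s(t)\ge\|f(\cdot,t)\|_\infty+H(t)$. Under Assumptions~\ref{as:mass}
and~\ref{as:boundary}, the same proof gives \eqref{eq:decay} for strong
solutions, on any bounded Lipschitz domain. The gain now involves
$\nabla\cdot(\kk\rd)$, so drifts that are merely bounded are not covered.

\subsubsection{Regularized switching}
Following \cite{source,cristofaro}, replace $\sign(e)$ in \eqref{eq:q} by
$\tanh(e/\epsilon)$, with $\epsilon>0$. Since
\[
  |s|-s\tanh(s/\epsilon)=\frac{2|s|}{\exp(2|s|/\epsilon)+1}\le\epsilon ,
\]
the upper bound in \eqref{eq:pointwise} increases by at most $k_s\epsilon$. If
the other hypotheses of Theorem~\ref{th:main} hold and $k_s(t)\le\kappa$, a
strong solution $e_\epsilon$ therefore satisfies
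\[
  \|e_\epsilon(\cdot,t)\|_2^2\le\|e_\epsilon(\cdot,0)\|_2^2\exp(-2k_pt)
  +\frac{\epsilon\kappa|\Omega|}{k_p}.
\]
When $\kappa$ does not depend on $\epsilon$, \eqref{eq:decay} passes to any
function $e$ such that $e_\epsilon(\cdot,t)\to e(\cdot,t)$ in
$\mathcal L^2(\Omega)$ for every $t\ge0$ as $\epsilon\to0$.

\subsection{Choice of $\alpha$}
The proof does not use the value of $\alpha$, whose role is to make the control
conserve mass. Zero net control flux means $\int_\Omega q\dx=0$. Under
Assumption~\ref{as:mass}, this is equivalent to
\[
  \alpha(t)=\frac{k_s(t)}{|\Omega|}\int_\Omega\sign(e)\dx .
\]
The recovery of $\mathbf U$ from $q$ is described in \cite{source} and plays no
part in our argument.

\section{Role of the Boundary Conditions}
\label{sec:boundary}
In \cite{source}, the boundary conditions for the error are displayed as
\begin{equation}\label{eq:net}
  \int_{\partial\Omega}\JJ\cdot\nn\,\mathrm dS=0,\qquad
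  \int_{\partial\Omega}\rho\,\mathbf U\cdot\nn\,\mathrm dS=0,
\end{equation}
with periodic and reflective boundaries as the intended instances. For $n=1$,
the first condition says only that $\JJ$ has the same value at both endpoints.
It does not imply \eqref{eq:bc}, because $e$ may take different values there.
We now show that no proof can obtain convergence from \eqref{eq:net} in place
of \eqref{eq:bc}.

\begin{proposition}[Zero net flux is not sufficient]\label{pr:net}
Let $n=1$, $a=1/8$, $\rd\equiv4$, $D=\kk=K_1=k_s=1$, and $k_p=2$. For a suitable
constant $\alpha$, the closed loop \eqref{eq:error}, \eqref{eq:q} has a nonzero
stationary strong solution. It corresponds to a positive density $\rho$ and
satisfies Assumptions~\ref{as:target} and~\ref{as:mass}, both conditions in
\eqref{eq:net}, and $k_s>A+H$.
\end{proposition}

\begin{proof}
Here $f=0$ and $A=0$. The function
\[
  y(s):=\tfrac16\big[\exp(2s)+2\exp(-s)-3\big]
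\]
solves $y''-y'=2y+1$ with $y(0)=y'(0)=0$. It is strictly convex, so $y(s)>0$
for $s\ne0$. Evaluating $y'$ at $\pm1/4$ shows that $|y'|\le1/3$ on
$[-2a,2a]$, and hence $y\le1/12$ there.

For $c\in(-a,a)$, define
\[
  m(c):=\frac1{a-c}\int_0^{a-c}y\,\mathrm ds
       -\frac1{a+c}\int_{-a-c}^0y\,\mathrm ds .
\]
This continuous function has a positive limit as $c\to-a$ and a negative limit
as $c\to a$. Fix $c$ with $m(c)=0$, and set
\[
  e(x):=\Big[\sign(x-c)+\frac ca\Big]y(x-c),\qquad \alpha:=-\frac ca .
\]
Since $y(0)=y'(0)=0$, the function $e$ is $C^1$ and piecewise smooth, so it
belongs to $H^2(\Omega)$. For $x\ne c$, the bracket has the sign of $x-c$ and
modulus less than $2$. It follows that $\sign(e)=\sign(x-c)$, that
$H\le2/3<k_s$, and that $|e|\le1/6$. In particular, $\rho=4-e>0$. Also,
\[
  \int_{-a}^ae\,\mathrm dx=\frac{a^2-c^2}{a}\,m(c)=0 .
\]
For $x\ne c$, the equation for $y$ gives
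\[
  \JJ_x=e_{xx}-e_x=2e+\sign(e)+\frac ca=-q ,
\]
so $e$ is a stationary solution of \eqref{eq:error}.

Finally, $\int_{-a}^a\sign(e)\,\mathrm dx=-2c$, whence
$\int_{-a}^aq\,\mathrm dx=0$. Therefore $\JJ(a)=\JJ(-a)$, and the control flux
$\rho\mathbf U:=\int_{-a}^xq$ vanishes at both endpoints. This proves
\eqref{eq:net}.
\end{proof}

\begin{remark}
The example is neither periodic nor reflective, so it leaves the intended cases
of \cite{source} intact. It extends to any $n$ by taking $\rd\equiv4^n$ and
letting $e$ depend on $x_1$ only.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
For strong mass-conserving solutions that satisfy the boundary identity
\eqref{eq:bc} and the gain condition \eqref{eq:gain}, the convergence theorems
of \cite{source} follow from one integration by parts and one pointwise
inequality, in any dimension. The boundary identity holds on periodic and
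reflective domains, and it cannot be replaced by zero net flux.

Two questions lie outside the statement proved here, as they lie outside
\cite[Theorems~1 and~3]{source}. First, Theorem~\ref{th:main} is an estimate on
solutions and does not assert their existence. Existence is a separate and
delicate matter for discontinuous feedback in infinite dimensions
\cite{labbadi}. Second, the theorem concerns the macroscopic model
\eqref{eq:plant}. We make no claim about the passage from the bounding systems
to a population of heterogeneous agents, which requires its own analysis.

\begin{thebibliography}{99}

\bibitem{dorigo}
M.~Dorigo, G.~Theraulaz, and V.~Trianni, ``Swarm robotics: Past, present, and
future,'' \emph{Proc. IEEE}, vol.~109, no.~7, pp.~1152--1165, 2021.

\bibitem{nikitin}
D.~Nikitin, C.~Canudas-de-Wit, and P.~Frasca, ``A continuation method for
large-scale modeling and control: From ODEs to PDE, a round trip,''
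\emph{IEEE Trans. Autom. Control}, vol.~67, no.~10, pp.~5118--5133, 2022.

\bibitem{ring}
G.~C. Maffettone, A.~Boldini, M.~di~Bernardo, and M.~Porfiri,
``Continuification control of large-scale multiagent systems in a ring,''
\emph{IEEE Control Syst. Lett.}, vol.~7, pp.~841--846, 2022.

\bibitem{review}
M.~di~Bernardo, ``Multi-scale control of large agent populations: From density
dynamics to individual actuation,'' arXiv:2603.15160, 2026.

\bibitem{source}
G.~C. Maffettone, D.~Salzano, and M.~di~Bernardo, ``Robust macroscopic density
control of heterogeneous multi-agent systems,'' arXiv:2602.09695, 2026.

\bibitem{utkin}
V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{orlov}
Y.~V. Orlov, ``Discontinuous unit feedback control of uncertain
infinite-dimensional systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45,
no.~5, pp.~834--843, 2000.

\bibitem{cristofaro}
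A.~Cristofaro, ``Robust distributed control of quasilinear reaction--diffusion
equations via infinite-dimensional sliding modes,'' \emph{Automatica},
vol.~104, pp.~165--172, 2019.

\bibitem{lieberman}
G.~M. Lieberman, \emph{Second Order Parabolic Differential Equations}.
World Scientific, 1996.

\bibitem{zheng}
T.~Zheng, Q.~Han, and H.~Lin, ``Transporting robotic swarms via mean-field
feedback control,'' arXiv:2006.11462, 2020.

\bibitem{labbadi}
M.~Labbadi, C.~Roman, and Y.~Chitour, ``On robust fixed-time stabilization of
the Cauchy problem in Hilbert spaces,'' arXiv:2601.08335, 2026.

\end{thebibliography}
\end{document}
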